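# Learning Trees and Thin Junction Trees in Wasserstein Distance from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an arbitrary tree-structured distribution on $n$ variables over a fixed alphabet can be learned in polynomial time, to within normalized Hamming–Wasserstein distance $\epsilon$, from $O(\ln^3 n/\epsilon^2)$ samples. The tree is unknown, and the interactions may be arbitrarily weak or strong. The learned model can in fact be coupled with the true one so that each coordinate agrees with probability at least $1-\epsilon$. The best earlier bound that we know in this generality is nearly linear in $n$, and comes from learning in total variation.

We also obtain polylogarithmic sample complexity and polynomial time for every unknown graph of bounded treewidth, and for phylogenies observed only at their leaves, under any fixed reversible substitution model and with arbitrary branch lengths. Grids require $\Omega(\sqrt n)$ samples, so bounded treewidth is the exact boundary among minor-closed graph families. Our algorithm need not recover the graph. It splits the variables recursively, and we show that the dependencies it wrongly discards can all be removed by one coupling, at a cost per coordinate that does not depend on their number.

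## 1 Introduction

Markov random fields on trees, and more generally on graphs of bounded treewidth, are the basic high-dimensional models in which inference is tractable. Learning them in total variation is well understood. For trees over a fixed alphabet, the Chow–Liu algorithm [CL68] reaches error $\epsilon$ from $\tilde O(n/\epsilon^2)$ samples [BGPV21], and $\Omega(n\ln n)$ samples are necessary [Koe20, BBK21]. This theory says nothing when there are far fewer samples than variables.

With few samples one can recover the graph, if the interactions are neither too weak nor too strong. One can also learn the marginals of small sets of variables [BK20, BBK21]. Accurate small marginals, however, do not make a good generative model. The empirical distribution of $O(\ln n)$ samples already has them, and it can only repeat its training data.

A guarantee about whole samples is given by the Wasserstein distance for the normalized Hamming metric, also known as Ornstein's $\bar d$. We will bound its coordinatewise strengthening, due to Steif [Ste91]. For distributions $P,Q$ on $\Sigma^n$, let

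$$W(P,Q)=\min \frac1n\sum_{i=1}^n\Pr[X_i\ne Y_i],\qquad W_{\max}(P,Q)=\min\,\max_{i}\Pr[X_i\ne Y_i],$$

where the minima range over couplings of $X\sim P$ and $Y\sim Q$. Thus $W\le W_{\max}\le d_{\rm TV}$.

If $W_{\max}(P,Q)\le\epsilon$, then a sample of $Q$ can be turned into an exact sample of $P$ by changing an expected $\epsilon$ fraction of its entries. The expectation of every Lipschitz statistic is correct to within $\epsilon$, however many variables it involves. For every $k$, all $k$-variable marginals are correct to within $k\epsilon$.

> ***Learning Problem:*** *Given samples from an arbitrary distribution $P$ that factorizes over an unknown tree, or an unknown graph of bounded treewidth, compute in polynomial time a tractable model $Q$ with $W(P,Q)\le\epsilon$, using a number of samples that is polylogarithmic in $n$ and independent of the parameters of $P$.*

We solve this problem. Throughout, $q=|\Sigma|$ and $n\ge2$.

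**Theorem 1.1 (Main Theorem; proved in Sections 3 and 4).** *Let $\epsilon,\gamma\in(0,1)$, and let $P$ factorize over an unknown graph of treewidth at most $t$. With a suitable tolerance $\eta$, Algorithm 1 outputs $Q$ such that $W_{\max}(P,Q)\le\epsilon$ with probability at least $1-\gamma$, from*

$$m=O\!\left(\frac{(q^6+\ln(n/\gamma))\ln^2 n}{\epsilon^2}\right)\ \text{ samples if } t=1,$$

$$m=O\!\left(\frac{t^6\,(q^{8t+8}+t\ln(n/\gamma))\ln^4 n}{\epsilon^2}\right)\ \text{ samples in general.}$$

*The running time is $(nq)^{O(t)}m$. The output is a junction tree of width $O(t)$ with auxiliary variables, so it supports efficient sampling and exact inference.*

The algorithm measures conditional dependence by

$$\Delta_\mu(I;J\mid S)=d_{\rm TV}\big(\mu_{S\cup I\cup J},\ \mu_S\,\mu_{I|S}\,\mu_{J|S}\big).$$

We write $\widehat\Delta$ for its value on the estimated marginal $\widehat P_{S\cup I\cup J}$.

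> **Algorithm 1: Learning by Recursive Splitting**
>
> **Input:** samples from $P$, a treewidth bound $t$, and a tolerance $\eta$.
>
> Set $(w,r,k)=(1,0,6)$ if $t=1$. Otherwise set $w=t+1$, $r=6w-2$ and $k=8w$.
>
> 1. Compute the empirical marginal $\widehat P_U$ for every $U\subseteq[n]$ with $|U|\le k$.
> 2. For every $B\subseteq[n]$ with $|B|\le2w$, form a graph on $[n]\setminus B$. Join $i$ and $j$ if $\widehat\Delta(i;j\mid B\cup Z)>4\eta$ for some set $Z$ of at most $r$ other vertices. Call its connected components the **cells of $B$**.
> 3. Return $Q=Q_{[n]|\emptyset}$. For disjoint $A\neq\emptyset$ and $S$, the procedure $Q_{A|S}$ generates $x_A$ from $x_S$ as follows.
>    - (a) Fix a set $B$ with $|B|\le2w$, depending only on $A$ and $S$, such that each cell of $B$ contains at most half of $A$ and at most half of $S$.
>    - (b) Draw $x_{B\setminus S}$ from $\widehat P_{S\cup B}$ conditioned on $x_S$.
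>    - (c) For each cell $C$ that meets $A$, put $S_C=B\cup(S\cap C)$. Independently for these cells, draw $x_{A\cap C}$ from $Q_{A\cap C\,|\,S_C}$ given $x_{S_C}$.
>    - (d) Output $x_A$. Values drawn in (b) for vertices outside $A$ are private to this call and its descendants.

The usual route to a Wasserstein bound is to learn to KL divergence $\delta n$ and then apply a transportation–entropy inequality [Mar96]. Such inequalities need correlations to decay. Suppose that under $P$ all variables equal one fair bit, while under $Q$ the two halves of the variables equal two independent fair bits. Then $KL(P\|Q)=\ln2$, but $W(P,Q)=1/4$. A single wrong edge can therefore ruin the model. At the same time, with so few samples, any algorithm may get a constant fraction of the edges wrong.

The main difficulty is to ensure that all of these mistakes are harmless. Our cells may be scattered through the true graph, and one split may discard $\Omega(n)$ true edges. We show that the errors caused by a split do not pile up on any one coordinate. Each coordinate then takes part in only logarithmically many splits.

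**A Deterministic Condition for Learning.** The samples enter the proof only through the following condition. A family $(\widehat P_U)_{|U|\le k}$ is **$(k,\eta)$-accurate** for $P$ if $d_{\rm TV}(\widehat P_U,P_U)\le\eta$ for every $U$ in it. Its members need not be consistent with one another. Let $L=\lfloor\log_2n\rfloor+1$.

**Theorem 1.2 (Restated as Theorems 3.1 and 4.1).** *If Algorithm 1 is run from Step 2 on a $(k,\eta)$-accurate family, then $W_{\max}(P,Q)=O(\eta L)$ for $t=1$, and $W_{\max}(P,Q)=O(t^3\eta L^2)$ in general.*

This has two immediate consequences, which we state for trees.

- *Small marginals determine the model.* If two models on unrelated trees have all their 6-variable marginals within $\eta$, then they are within $O(\eta L)$ in $W_{\max}$. Indeed, one family is accurate for both.
- *Corrupted entries are tolerated.* Let an adversary rewrite each coordinate in up to $\alpha m$ samples, possibly touching every sample. This moves each 6-variable empirical marginal by at most $6\alpha$. Raising the tolerance by $6\alpha$ therefore gives error $\epsilon+O(\alpha L)$.

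**Hidden Variables.** The deterministic condition can also be applied to variables that are never observed.

**Theorem 1.3 (Restated as Theorem 5.1).** *Fix an irreducible reversible substitution model. The leaf distribution of any phylogeny with $n$ leaves, unknown topology and arbitrary branch lengths can be learned to within $\epsilon$ in $W_{\max}$, in polynomial time, from $(\ln n/\epsilon)^{O(1)}$ samples.*

This includes the Cavender–Farris–Neyman and Jukes–Cantor models. It also covers the range of branch lengths in which recovering the topology takes polynomially many samples [Mos04].

**Sample Lower Bounds.** Section 6 proves three complementary facts.

- Trees require $\Omega(\ln n/\epsilon^2)$ samples, even for $W$. Thus the dependence on $\epsilon$ in Theorem 1.1 is optimal. We do not determine the optimal power of $\ln n$.
- The factor $L$ in the tree case of Theorem 1.2 cannot be removed.
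- Models on a grid with $q=8$ require $\Omega(\sqrt n)$ samples.

A minor-closed family of unbounded treewidth contains all grids [RS86b]. Hence, for fixed $q\ge8$, the models on a minor-closed family are learnable in $W$ from $n^{o(1)}$ samples if and only if the family has bounded treewidth.

**Paper Roadmap.** Section 2 develops the distances that we use. Section 3 treats trees and contains most of the ideas. Section 4 supplies the additional argument for bounded treewidth. Section 5 treats phylogenies, Section 6 proves the lower bounds, and Section 7 lists open questions.

**Comparison to Earlier Work.** The closest results are those of Bresler and Karzand [BK20] and Boix-Adserà, Bresler and Koehler [BBK21], for binary trees with no external field. The Chow–Liu++ algorithm of [BBK21] properly learns all pairwise marginals from an optimal $O(\ln n/\epsilon^2)$ samples, and its guarantee for $k$ variables loses a factor $k2^k$. Our algorithm is improper and uses more logarithmic factors. In exchange it controls the joint law of all the variables, for any alphabet, any fields and any bounded treewidth. The two objectives differ: Theorem 6.2 gives tree models whose small marginals agree up to $o(1)$ and whose Wasserstein distance is $\Omega(1)$. The first consequence of Theorem 1.2 does show that, for zero-field trees, Chow–Liu++ is a proper learner in $W_{\max}$ from $O(\ln^3n/\epsilon^2)$ samples.

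Wasserstein learning from very few samples is known for Gibbs states with a given interaction structure, assuming a transportation inequality [RF24] or decay of correlations [ORFW23]. For binary symmetric phylogenies of unknown topology, Choo, Dagan, Daskalakis and Kandiros [CDDK23] learn in total variation from $O(n^{14}\ln n/\epsilon^6)$ samples.

Several of our ingredients are classical. Partitioning the variables around each candidate separator by independence tests is due to Narasimhan and Bilmes [NB04] and Chechetka and Guestrin [CG07], who obtain KL guarantees from polynomially many samples. Halving a set and its boundary together is the standard way to build a shallow tree decomposition [Bod89]. Sequential couplings are used as in [Mar96]. Our contribution is the analysis of what incorrect splits cost in transport distance.

## 2 Preliminaries

### 2.1 Probability Notation

We write $\mu_U$ for the marginal of $\mu$ on $U$, and $\mu_{A|S}$ for the conditional law of $X_A$ given $X_S$. We view the latter as a kernel from $\Sigma^S$ to $\Sigma^A$. Conditional laws on null events are fixed arbitrarily. Juxtaposition, as in $\mu_SK$, denotes the joint law obtained by drawing from $\mu_S$ and then applying $K$. The kernel $\bigotimes_cK_c$ applies the kernels $K_c$ independently.

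By Hoeffding's inequality and a union bound over at most $(n+1)^k2^{q^k}$ events, the empirical marginals are $(k,\eta)$-accurate with probability at least $1-\gamma$ whenever

$$m\ge\frac{q^k\ln2+k\ln(n+1)+\ln(1/\gamma)}{2\eta^2}.\tag{1}$$

### 2.2 Markov Random Fields and Separators

A distribution $P$ **factorizes** over a graph $G$ if it is proportional to a product of nonnegative functions of cliques of $G$. Zeros are allowed. Factorization implies the global Markov property: if $S$ separates $I$ from $J$ in $G$, then $X_I$ and $X_J$ are independent given $X_S$ [Lau96].

We use one fact about treewidth [RS86a]. If $G$ has treewidth at most $t$ and $A$ is a set of vertices, then one can delete at most $t+1$ vertices so that each remaining component contains at most half of $A$. In a forest, one vertex suffices. Applying this twice gives the following, with $w$ as in Algorithm 1.

**Lemma 2.1.** *Let $G$ have treewidth at most $t$, and let $A,S$ be sets of vertices. There is a set $B$ with $|B|\le2w$ such that each component of $G-B$ contains at most half of $A$ and at most half of $S$.*

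### 2.3 Measuring Conditional Dependence

**Lemma 2.2.** *Let $d_{\rm TV}(\mu,\nu)\le\tau$, and let $S,I,J$ be disjoint. Then:*

1. $\mathbb E_{\mu_S}\,d_{\rm TV}(\mu_{J|S},\nu_{J|S})\le2\tau$.
2. $|\Delta_\mu(I;J\mid S)-\Delta_\nu(I;J\mid S)|\le4\tau$.
3. $\Delta_\mu(I;J\mid S)\le\sum_{i\in I,\,j\in J}\Delta_\mu(i;j\mid S\cup I_{<i}\cup J_{<j})$, *where $I_{<i}$ is the set of elements of $I$ smaller than $i$.*

*Proof.* The left side of (1) equals $d_{\rm TV}(\mu_{S\cup J},\mu_S\nu_{J|S})$. This is at most $d_{\rm TV}(\mu_{S\cup J},\nu_{S\cup J})+d_{\rm TV}(\nu_S,\mu_S)\le2\tau$.

For (2), pass from $\mu_{S\cup I}\mu_{J|S}$ to $\mu_{S\cup I}\nu_{J|S}$, and then to $\nu_{S\cup I}\nu_{J|S}$. These steps cost at most $2\tau$ and $\tau$. The other argument of $d_{\rm TV}$ in the definition of $\Delta$ moves by at most $\tau$.

For (3), note that $\Delta_\mu(I;J\mid S)=\mathbb E_\mu\, d_{\rm TV}(\mu_{I|S\cup J},\mu_{I|S})$. Revealing $J$ one variable at a time bounds this by $\sum_j\Delta_\mu(I;j\mid S\cup J_{<j})$. Since $\Delta$ is symmetric, we can then expand $I$ in the same way. ∎

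### 2.4 A Coupling Distance between Kernels

**Definition 2.3.** For kernels $K,K'$ from $\Sigma^S$ to $\Sigma^A$, let

$$D_S(K,K')=\min\,\max_{i\in A}\Pr[Y_i\ne Y_i'].$$

The minimum is over joint laws of $(X_S,Y,Y')$ in which $X_S\sim P_S$, and $Y$ and $Y'$ have conditional laws $K$ and $K'$ given $X_S$.

The maximum over $i$ is taken after averaging over $X_S$. This order is what makes part (3) of the next lemma true.

**Lemma 2.4.**

1. *$D_S$ satisfies the triangle inequality, and does not increase when output coordinates are dropped.*
2. $D_S(K,K')\le\mathbb E_{P_S}\,d_{\rm TV}(K,K')$.
3. *Let $K_c,K_c'$ map $\Sigma^{S_c}$ to $\Sigma^{A_c}$, where $S_c\subseteq S$ and the sets $A_c$ are disjoint. Then $D_S(\bigotimes_cK_c,\bigotimes_cK_c')\le\max_cD_{S_c}(K_c,K'_c)$.*

*Proof.* Work conditionally on $X_S$. For (1), glue two couplings along their common marginal, or restrict a coupling. For (2), use a maximal coupling. For (3), run the optimal couplings independently. Each coordinate keeps the disagreement probability that it had in its own coupling. ∎

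To compare a model with the product of its own marginals, it suffices to find any nearby product.

**Lemma 2.5.** *Let the sets $C$ partition $V=[n]\setminus B$, and let $M=\bigotimes_CM_C$, where $M_C$ maps $\Sigma^B$ to $\Sigma^C$. If $D_B(P_{V|B},M)\le\alpha$, then $W_{\max}\big(P,\ P_B\bigotimes_CP_{C|B}\big)\le2\alpha$.*

*Proof.* Dropping coordinates gives $D_B(P_{C|B},M_C)\le\alpha$ for each $C$. Hence $D_B(\bigotimes_CP_{C|B},M)\le\alpha$ by Lemma 2.4(3). Apply the triangle inequality, and use the same $X_B$ in both samples. ∎

A good coupling also survives conditioning on a few coordinates.

**Lemma 2.6.** *If $W_{\max}(P,\nu)\le\beta$ and $A\cap R=\emptyset$, then $D_R(P_{A|R},\nu_{A|R})\le(2|R|+1)\beta$.*

*Proof.* Let $(X,Y)$ be an optimal coupling, and define

$$\pi(z,x,y)=\Pr[X_R=Y_R=z,\ X_A=x,\ Y_A=y]\cdot\min\{1,\,P_R(z)/\nu_R(z)\},$$

with $\pi=0$ when $\nu_R(z)=0$. Then

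$$\sum_y\pi(z,x,y)\le P_R(z)P_{A|R}(x|z),\qquad\sum_x\pi(z,x,y)\le P_R(z)\nu_{A|R}(y|z).$$

For each $z$, the deficits in these two inequalities have equal total mass. Adding their normalized product completes $\pi$ to a joint law as in Definition 2.3. The mass added is at most

$$\Pr[X_R\ne Y_R]+\sum_z(\nu_R(z)-P_R(z))_+\le2|R|\beta.$$

Before the completion, each event $\{x_i\ne y_i\}$ had mass at most $\beta$. ∎

## 3 The Tree Case

In this section and the next, $G$ denotes the true graph, $\Delta$ denotes $\Delta_P$, and the family $(\widehat P_U)$ is $(k,\eta)$-accurate. All arguments are deterministic.

**Theorem 3.1.** *If $t=1$, then Algorithm 1 outputs $Q$ with $W_{\max}(P,Q)\le210\,L\eta$.*

Taking $\eta=\epsilon/(210L)$ in (1) gives the first sample bound of Theorem 1.1.

### 3.1 Outline of the Proof

**The tests make one-sided mistakes.** Two vertices that are separated by $B$ are never joined. The cells are therefore at least as fine as the true components, and a balanced split always exists. The algorithm may choose a different split, so we must analyze every possible $B$.

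**Discarded edges erase earlier errors.** A split replaces $P$ by

$$P^{B}=P_B\bigotimes_{C\text{ cell of }B}P_{C|B}.$$

We couple along the true tree, from the root down. At an edge between two cells, the child is almost independent of its parent. The coupling can restart there, whether or not it succeeded above. Each vertex thus pays only for the last discarded edge on its path from the root.

**The contexts stay small.** Conditioning on all earlier separators would require tables on $\Theta(\ln n)$ variables, and hence polynomially many samples. Step 3(a) avoids this by also halving the context $S$. The vertex needed to do so may already belong to another branch of the recursion. This is why the generator draws private copies of variables.

### 3.2 The Detailed Proof of the Tree Case

#### 3.2.1 Structural Results for the Cells

The first lemma holds for every $t$.

**Lemma 3.2.** *Let $|B|\le2w$.*

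1. *Each cell of $B$ lies within one component of $G-B$. Consequently, Step 3(a) can always be carried out.*
2. *If $i,j$ lie in different cells of $B$, then $\Delta(i;j\mid B\cup Z)\le8\eta$ for every set $Z$ of at most $r$ other vertices.*
3. *Every call has $|S|\le4w$, and the recursion has at most $L$ levels.*

*Proof.* Each test involves at most $2w+r+2\le k$ variables. So $|\widehat\Delta-\Delta|\le4\eta$ by Lemma 2.2(2), which gives (2).

If $i,j$ lie in different components of $G-B$, then $B\cup Z$ separates them for every $Z$. Hence $\Delta=0$, and they are not joined. The set given by Lemma 2.1 is therefore a valid choice in Step 3(a). This proves (1).

For (3), if $|S|\le4w$ then $|S_C|\le2w+|S|/2\le4w$. The size of $A$ at least halves at each level. ∎

The table used in Step 3(b) thus involves at most $6w\le k$ variables. The sets $A$ on one level are disjoint, so there are at most $nL$ calls. Regard each value drawn in Step 3(b) as a new variable. The recursion tree, with bag $S\cup B$ at each call, is then a junction tree. Exhaustive search in Steps 2 and 3(a) takes time $(nq)^{O(t)}$. This proves the computational claims of Theorem 1.1.

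#### 3.2.2 Decoupling the Cells

**Lemma 3.3.** *If $t=1$, then $W_{\max}(P,P^B)\le16\eta$ for every $B$ with $|B|\le2$.*

*Proof.* Let $V=[n]\setminus B$. Root each component of the forest $G-B$, and let $p(j)$ be the parent of $j$. By the Markov property, $P_{V|B}$ draws each root $j$ from $P_{j|B}$, and each other vertex $j$ from $P_{j|B\cup\{p(j)\}}$.

Call $j$ **fresh** if it is a root, or if $j$ and $p(j)$ lie in different cells. Let $M$ be the kernel that draws fresh vertices from $P_{j|B}$, and all other vertices as before. Given $x_B$, each factor of $M$ involves only one cell. So $M$ is a product over the cells.

Draw $X_B\sim P_B$, and generate $X_V\sim P_{V|B}$ and $Y\sim M$ together, parents first.

- At a fresh vertex $j$, draw $(X_j,Y_j)$ from a maximal coupling of their two conditional laws.
- At any other vertex, if $X_{p(j)}=Y_{p(j)}$, draw one common value. Otherwise draw the two values independently from their conditional laws.

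A root never disagrees. At any other fresh vertex, the law of $Y_j$ does not depend on $Y_{p(j)}$. Therefore

$$\Pr[X_j\ne Y_j]=\mathbb E\,d_{\rm TV}(P_{j|B\cup\{p(j)\}},P_{j|B})=\Delta(j;p(j)\mid B)\le8\eta,$$

by Lemma 3.2(2). A vertex that is not fresh can disagree only if its nearest fresh ancestor does. Hence $D_B(P_{V|B},M)\le8\eta$, and Lemma 2.5 finishes the proof. ∎

#### 3.2.3 Bounding the Distance between $P$ and $Q$

The next lemma again holds for every $t$.

**Lemma 3.4.** *Suppose that $W_{\max}(P,P^B)\le\beta$ for all $B$ with $|B|\le2w$. Then*

$$W_{\max}(P,Q)\le L\,\big(2\eta+(12w+1)\beta\big).$$

*Proof.* For a call $(A,S)$, let $e(A,S)=D_S(P_{A|S},Q_{A|S})$. Let $B$ be the set chosen in this call, and put $R=S\cup B$ and $A'=A\setminus B$. Then $|R|\le6w$ and $A'\cap R=\emptyset$. Below, $C$ ranges over the cells that meet $A$, and an empty maximum is zero.

Under $P^B$, the cells are independent given $X_B$. They remain independent when we also condition on the part of $S$ inside each cell. So $\bigotimes_CP_{A\cap C|S_C}$ is a version of the conditional law of $X_{A'}$ given $X_R$ under $P^B$. Lemma 2.6 gives

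$$D_R\Big(P_{A'|R},\ \bigotimes_CP_{A\cap C|S_C}\Big)\le(12w+1)\beta.$$

By Lemma 2.4(1) and (3),

$$D_R\Big(P_{A'|R},\ \bigotimes_CQ_{A\cap C|S_C}\Big)\le(12w+1)\beta+\max_Ce(A\cap C,S_C).\tag{2}$$

Let $Q'_{A|S}$ be the procedure $Q_{A|S}$, except that Step 3(b) of this one call uses the true law $P_{B\setminus S|S}$. To couple $P_{A|S}$ with $Q'_{A|S}$, draw a common $X_{B\setminus S}$ and then use the coupling in (2). This is legitimate because $X_R$ has law $P_R$. Thus $D_S(P_{A|S},Q'_{A|S})$ is at most the right side of (2).

By Lemmas 2.2(1) and 2.4(2), we also have $D_S(Q'_{A|S},Q_{A|S})\le2\eta$. Therefore

$$e(A,S)\le2\eta+(12w+1)\beta+\max_Ce(A\cap C,S_C).$$

There are at most $L$ levels, and $e([n],\emptyset)=W_{\max}(P,Q)$. ∎

***Proof of Theorem 3.1.*** Apply Lemma 3.4 with $w=1$ and, by Lemma 3.3, $\beta=16\eta$. The bound is $L(2+13\cdot16)\eta=210L\eta$. ∎

## 4 The General Case

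We now take $t\ge2$, so that $w=t+1$ and $r=6w-2$.

**Theorem 4.1.** *Algorithm 1 outputs $Q$ with $W_{\max}(P,Q)\le7500\,w^3L^2\eta$.*

Taking $\eta=\epsilon/(7500w^3L^2)$ in (1) gives the second sample bound of Theorem 1.1.

### 4.1 Outline of the Proof

Only Lemma 3.3 has to be replaced, and there are two new difficulties.

**Pairwise independence is not enough.** Three cells can be pairwise independent and still satisfy a parity constraint. The additional conditioning sets $Z$ in Step 2 detect such constraints on small sets.

**The coupling no longer restarts.** A vertex may depend weakly on another cell and strongly on its own, so an earlier error can pass through it. We therefore couple along a decomposition of the true graph that has logarithmic depth. This decomposition is used only in the analysis, and it need not resemble the algorithm's recursion.

### 4.2 The Detailed Proof of the General Case

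Fix $B$ with $|B|\le2w$, and let $V=[n]\setminus B$ and $G'=G-B$.

#### 4.2.1 A Lemma on Few Variables

**Lemma 4.2.** *If $U\subseteq V$ and $|U|\le6w$, then $d_{\rm TV}(P_{B\cup U},P^B_{B\cup U})\le144w^2\eta$.*

*Proof.* Let $U_1,\dots,U_s$ be the nonempty intersections of $U$ with the cells. Detaching them one at a time, starting from the last, bounds the distance by

$$\sum_{a=2}^s\Delta(U_a;\,U_1\cup\dots\cup U_{a-1}\mid B).$$

By Lemma 2.2(3), this is at most a sum of at most $\binom{6w}2\le18w^2$ terms $\Delta(i;j\mid B\cup Z)$. In each term, $i$ and $j$ lie in different cells and $|Z|\le6w-2$. Each term is at most $8\eta$ by Lemma 3.2(2). ∎

#### 4.2.2 A Shallow Hierarchy for the True Graph

For $K\subseteq V$, let $\partial K$ be the set of vertices of $V\setminus K$ that have a neighbor in $K$.

We build a rooted tree of **regions**, starting with the region $V$. Given a nonempty region $K$, apply Lemma 2.1 in $G'$ to the sets $K$ and $\partial K$. Let $F$ be the resulting separator, and put $F_K=F\cap K$. The children of $K$ are the components of $G'[K\setminus F]$.

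**Lemma 4.3.** *The hierarchy has at most $L$ levels, and the sets $F_K$ partition $V$. For every region $K$, we have $|F_K\cup\partial K|\le6w$, and $\partial K$ is covered by the sets $F_{K'}$ of the proper ancestors $K'$ of $K$. Moreover,*

$$P_{V|B}(x_V|x_B)=\prod_KP(x_{F_K}\mid x_{\partial K},x_B).\tag{3}$$

*Proof.* A child $K'$ of $K$ lies within a single component $J$ of $G'-F$, so $|K'|\le|K|/2$. This bounds the depth. It also shows that each vertex eventually enters exactly one set $F_K$.

A neighbor of $K'$ lies in $F_K\cup\partial K$, which gives the covering claim by induction. If that neighbor is not in $F$, then it lies in $J\cap\partial K$. Hence $|\partial K'|\le2w+|\partial K|/2$. Since $\partial V=\emptyset$, every boundary has size at most $4w$, while $|F_K|\le2w$.

For (3), reveal the sets $F_K$ in order of depth. The vertices revealed before $F_K$ lie outside $K$ and include $\partial K$. The set $B\cup\partial K$ separates $K$ from the rest of $G$, so the Markov property gives the stated factor. ∎

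#### 4.2.3 Bounding the Distance between $P$ and $Q$

**Lemma 4.4.** $W_{\max}(P,P^B)\le576\,w^2L\eta$.

*Proof.* Replace the factor of $K$ in (3) by

$$M_K(x_{F_K}\mid x_{\partial K},x_B)=\prod_{C\text{ cell}}P(x_{F_K\cap C}\mid x_{\partial K\cap C},x_B),$$

and let $M=\prod_KM_K$. Grouping the factors by $C$ shows that $M$ is a product over the cells.

The kernel $M_K$ is a version of the conditional law of $X_{F_K}$ given $X_{B\cup\partial K}$ under $P^B$. Lemmas 4.2 and 2.2(1) therefore give

$$\mathbb E_P\,d_{\rm TV}\big(P_{F_K|B\cup\partial K},\,M_K\big)\le288w^2\eta.\tag{4}$$

Draw $X_B\sim P_B$, and process the regions in order of depth. At region $K$, do the following.

- Draw $(X_{F_K},X'_{F_K})$ from a maximal coupling of the two laws in (4), both evaluated at $(X_{\partial K},X_B)$. Say that $K$ **fails** if the two values differ.
- If $Y_{\partial K}=X_{\partial K}$, set $Y_{F_K}=X'_{F_K}$. Otherwise draw $Y_{F_K}$ independently from $M_K(\cdot\mid Y_{\partial K},X_B)$.

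By (3), $X$ has law $P$. In both cases of the second step, the law of $Y_{F_K}$ given the past is $M_K(\cdot\mid Y_{\partial K},X_B)$. So $Y$ has conditional law $M$ given $X_B$.

By (4), each region fails with probability at most $288w^2\eta$. If neither $K$ nor any of its ancestors fails, then induction and the covering claim of Lemma 4.3 give $Y_{F_K}=X_{F_K}$. Hence $D_B(P_{V|B},M)\le288w^2L\eta$. Now apply Lemma 2.5. ∎

***Proof of Theorem 4.1.*** By Lemmas 3.4 and 4.4, the error is at most $L(2\eta+13w\cdot576w^2L\eta)\le7500w^3L^2\eta$. ∎

## 5 The Latent Case

Fix an irreducible, reversible, continuous-time Markov chain on $\Sigma$, known to the learner, with stationary law $\pi$. A **phylogeny** runs this chain down a finite tree with nonnegative edge lengths, starting from $\pi$. The learner sees only the states at the $n$ leaves.

Rescale time so that the generator has eigenvalue $-1$, with an eigenfunction $\phi$ satisfying $\mathbb E_\pi\phi^2=1$. For points $x,y$ of the metric tree, reversibility gives the standard identity (see, e.g., [Roc10])

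$$\rho(x,y):=e^{-d(x,y)}=\mathbb E[\phi(X_x)\phi(X_y)].$$

In this section, $c>0$ and all implicit constants depend only on the chain, and $c$ may decrease from line to line.

**Theorem 5.1.** *Let $\epsilon,\gamma\in(0,1/2)$. From $(\ln n/\epsilon)^{O(1)}\ln(1/\gamma)$ samples of the leaf distribution $P$ of any phylogeny, one can compute in polynomial time a junction tree of constant width whose marginal $Q$ on the leaves satisfies $W_{\max}(P,Q)\le\epsilon$ with probability at least $1-\gamma$.*

### 5.1 Outline of the Proof

As in forest reconstruction [Mos07], we first cluster the leaves by thresholding their correlations. We show that the clusters may be treated as independent. Within a cluster, we place many virtual points along the short paths between leaves. After a small perturbation, these points form a fully observed tree model. We cannot sample that model, but we can compute its small marginals, and Theorem 3.1 needs nothing else.

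### 5.2 The Detailed Proof of the Latent Case

We use two elementary properties of the chain. It jumps within time $s$ with probability $O(s)$. Two independent copies, from any starting states, fail to meet within time $s$ with probability $O(e^{-cs})$.

**Lemma 5.2.** *Partition finitely many points of the tree into groups, and suppose that $\rho(x,y)\le\theta<1$ whenever $x,y$ lie in different groups. Then the joint law of their states is within $O(\theta^c)$, in $W_{\max}$, of the product of its marginals on the groups.*

*Proof.* Let $\Lambda=\frac12\ln(1/\theta)$. The open $\Lambda$-neighborhoods of the groups are disjoint. By connectedness, the path between two points from different groups contains a point outside all these neighborhoods. Choose one such **cut point** for each pair.

Let $M$ be the process that restarts independently from $\pi$ on every branch leading down from a cut point. The groups are independent under $M$. Couple it with the true process from a common state at the root. Let the two processes move together when they agree, and independently when they do not, apart from the restarts.

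They can disagree at one of the given points only if they failed to meet after the last cut point above it. That cut point is at distance at least $\Lambda$, so this has probability $O(e^{-c\Lambda})$. Apply Lemma 2.5 with $B=\emptyset$. ∎

**Lemma 5.3.** *Consider two configurations of at most six labeled points, on possibly different trees. If their values of $\rho$ differ by at most $\delta$ on every pair, then the laws of their states are within $O(\delta^c)$ in total variation.*

*Proof.* We may assume that $\delta$ is small. Group the points by the components of the graph that joins pairs with $\rho\ge\delta^{1/10}$ in the first configuration. Across groups, $\rho\le2\delta^{1/10}$ in both configurations. By Lemma 5.2, both laws are within $O(\delta^c)$ of the products of their marginals on the groups. It therefore suffices to treat one group.

Within a group, the triangle inequality gives $\rho\ge\delta^{5/10}$ in the first configuration. The two metrics thus differ by $O(\sqrt\delta)$ on the group.

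We use Buneman's theorem [Bun71]. The tree spanned by a set of labeled points is determined by its weighted bipartitions. The length of the edge inducing the bipartition $A|A'$, taken as zero if there is no such edge, is

$$\tfrac12\max\Big\{0,\ \min_{a,b\in A;\ a',b'\in A'}\big[d(a,a')+d(b,b')-d(a,b)-d(a',b')\big]\Big\}.$$

Corresponding lengths in the two trees therefore differ by $O(\sqrt\delta)$. Shorten each edge to the smaller of its two lengths, so that the trees become identical. Each tree has at most nine edges, so this changes each law by $O(\sqrt\delta)$. ∎

***Proof of Theorem 5.1.*** Let $\delta\le\theta<1/3$ be parameters, with $1/\delta$ an integer. By Hoeffding's inequality, $O(\delta^{-2}\ln(n/\gamma))$ samples give estimates $\widehat\rho$ that are within $\delta$ of $\rho$ on all pairs of leaves, with probability at least $1-\gamma$. Assume that this holds.

*Step 1: clusters.* Call two leaves **close** if $\widehat\rho\ge2\theta$, and let the clusters be the connected components of this relation. Close leaves have $\rho\ge\theta$, and leaves in different clusters have $\rho\le3\theta$. By Lemma 5.2, we may choose $\theta=\epsilon^{O(1)}$ so that treating the clusters as independent costs at most $\epsilon/2$. By Lemma 2.4(3), it remains to learn each cluster to within $\epsilon/2$.

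*Step 2: virtual points.* Fix a cluster. For every close pair $(a,b)$ in it and every $s\in\{\delta,2\delta,\dots,1\}$, introduce $n$ copies of the point $x$ on the path from $a$ to $b$ with

$$\rho(a,x)=\max\{s,\rho(a,b)\},\qquad\rho(x,b)=\rho(a,b)/\rho(a,x).$$

Also include each leaf $a$ of the cluster, viewed as a point on the path from $a$ to $a$. There are $N=O(n^3/\delta)$ points in total.

The paths between close pairs have a connected union, so they cover the subtree spanned by the cluster. That subtree has at most $n$ branch points. Each is within distance $\delta/\theta$ of a virtual point. For the analysis, move a distinct virtual copy onto each branch point.

The moved configuration contains all the branch points of the subtree that it spans. Its law $P^*$ therefore factorizes over a tree. The law of the leaves is unchanged, and every 6-variable marginal has moved by $O(\delta/\theta)$.

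*Step 3: small marginals.* If $x$ lies on the path from $a$ to $b$, and $y$ on the path from $a'$ to $b'$, then

$$\rho(x,y)=\min_{i\in\{a,b\},\,j\in\{a',b'\}}\frac{\rho(i,j)}{\rho(i,x)\,\rho(j,y)}.\tag{5}$$

Indeed, $d(i,j)\le d(i,x)+d(x,y)+d(y,j)$ always holds. We can choose the endpoints $i,j$ so that the walk through $i,x,y,j$ never backtracks, and then equality holds.

Each factor in the denominator of (5) is at least $\theta$. Substituting $\widehat\rho$ therefore estimates $\rho$ on every pair of unmoved points to within $\delta/\theta^{O(1)}$. Let $\delta'$ be this error bound plus $9\delta$.

For every set $U$ of at most six points, search over all trees spanned by $U$ whose edges have $e^{-\text{length}}\in\{\delta,2\delta,\dots,1\}$. Choose one that matches these estimates to within $\delta'$. Rounding the true tree shows that such a choice exists, and the search takes time $(1/\delta)^{O(1)}$. Let $\widehat P_U$ be the law on $U$ given by the chosen tree. By Lemma 5.3 and Step 2, this family is $(6,\eta)$-accurate for $P^*$, with $\eta=O((\delta')^c)$.

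*Step 4: learning.* Run Algorithm 1 from Step 2 on this family, and keep the leaf coordinates of its output. By Theorem 3.1, the error is $O((\delta')^c\ln(n/\delta))$. This is at most $\epsilon/2$ for a suitable $\delta=(\epsilon/\ln n)^{O(1)}$. The running time is polynomial in $N$. ∎

## 6 Lower Bounds

All bounds in this section hold for the weaker distance $W$.

We use Fano's inequality in the following form. Suppose that $M$ models are pairwise more than $2\epsilon$ apart, and each has KL divergence at most $\kappa$ from a common reference. For $M$ larger than an absolute constant, learning to within $\epsilon$ with probability $2/3$ requires $\Omega(\ln M/\kappa)$ samples.

The first bound adapts the hidden-matching argument used for total variation [Koe20].

**Theorem 6.1.** *For $\epsilon\le1/20$, learning binary tree models to within $\epsilon$ in $W$ requires $\Omega(\ln n/\epsilon^2)$ samples.*

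*Proof.* Let $n=2N$ and $\theta=20\epsilon$. For a permutation $\sigma$ of $[N]$, let $P_\sigma$ consist of independent pairs $(X_i,X_{N+\sigma(i)})$ of uniform signs with correlation $\theta$. Its KL divergence from the uniform distribution is at most $N\theta^2$.

Changing one coordinate moves $\frac1n\sum_ix_ix_{N+\sigma(i)}$ by $2/n$. If $\sigma$ and $\sigma'$ differ in at least $N/2$ places, the expectations of this statistic under $P_\sigma$ and $P_{\sigma'}$ differ by at least $\theta/4$. So $W(P_\sigma,P_{\sigma'})\ge\theta/8>2\epsilon$. A greedy choice gives at least $N!/(2^NN^{N/2})=e^{\Omega(N\ln N)}$ permutations that are pairwise this far apart. ∎

**Theorem 6.2.** *Let $h\ge2$ be even and let $\eta h\le1/8$. There are two zero-field Ising models $P,P'$ on the complete 256-ary tree of depth $h$ such that, for every $k$, all their $k$-variable marginals are within $2k\eta$, while $W(P,P')\ge\eta h/64$.*

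*Proof.* In both models the root is a uniform sign. Under $P$, a vertex at odd depth flips its parent's sign with probability $\eta$, and a vertex at even depth copies it. Under $P'$, the two parities are exchanged.

The subtree spanned by $k$ vertices splits into at most $2k$ downward paths whose interiors contain no branch point and none of the $k$ vertices. On each path, the numbers of noisy edges in the two models differ by at most one. This gives the bound $2k\eta$.

Let $m_u$ be the average sign of the leaves below $u$. In either model, its mean given $X_u$ is $\lambda X_u$, where $\lambda\ge1-2\eta h\ge3/4$ depends only on the model and the depth of $u$. Revealing the levels below $u$ in turn bounds its conditional variance by $\sum_{j\ge1}4\eta\cdot256^{-j}\le\eta/60$.

Divide the vertices at each odd depth into pairs of siblings $(u,u')$, and let $g=|m_u-m_{u'}|$. Given $X_u$ and $X_{u'}$, Chebyshev's inequality shows that $m_u-m_{u'}$ deviates from its mean by $1/2$ or more with probability at most $\eta/7$. Now take any coupling of $X\sim P$ and $Y\sim P'$.

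- Since $Y_u=Y_{u'}$, we have $g(Y)<1/2$ except with probability $\eta/7$.
- Call the pair **marked** if exactly one of its vertices flips in $X$, and no pair containing one of their proper ancestors has a flip. This has probability at least $2\eta(1-\eta)(1-\eta h)\ge\eta$. Given that the pair is marked, $g(X)>1$ except with probability $\eta/7$.

Thus, with probability at least $\eta/2$, the pair is marked and $g(X)-g(Y)>1/2$. In that case $X$ and $Y$ differ on at least one eighth of the leaves below the pair.

Marked pairs have disjoint sets of leaves below them, and the pairs at each odd depth cover all the leaves. Summing over the $h/2$ odd depths, the expected fraction of leaves that disagree is at least $\eta h/32$. At least half of the vertices are leaves. ∎

**Theorem 6.3.** *For $q=8$ and infinitely many $n$, learning pairwise models on a known $n$-vertex grid to within $1/80$ in $W$ requires $\Omega(\sqrt n)$ samples.*

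*Proof.* By the Gilbert–Varshamov bound, there is a binary linear code of relative distance at least $1/4$ with generator matrix $H\in\mathbb F_2^{N\times N'}$, where $N'=O(N)$. Given $z\in\mathbb F_2^N$, let vertex $(i,j)$ of the $N\times N'$ grid hold the three bits

$$\Big(z_i,\ \sum_{a\le i}z_aH_{aj},\ \sum_{a\le N}z_aH_{aj}\Big).$$

Constraints on single vertices and grid edges enforce exactly these configurations. The first bit is constant along each row. The second is a running sum down each column. The third is constant along each column, and equals the second in the last row.

Vertex potentials in the first column can give $z$ any product distribution. Distinct values of $z$ give configurations that differ on at least a quarter of the grid. So the distance $W$ between two such models is at least a quarter of the total variation distance between their laws of $z$.

For $I\subseteq[N]$, let the $z_i$ be independent Bernoulli$(1/N)$ variables for $i\in I$, and zero otherwise. The KL divergence from the case $I=[N]$ is at most $2$. Choose $2^{\Omega(N)}$ sets with pairwise symmetric differences of size at least $N/4$. For any two of them, one contains at least $N/8$ indices that the other lacks. Their laws of $z$ are therefore at total variation distance at least $1-e^{-1/8}>1/9$. Hence $W>1/36>2/80$, and Fano's inequality gives $m=\Omega(N)=\Omega(\sqrt n)$. ∎

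## 7 Conclusion and Future Work

Polylogarithmically many samples suffice to learn, in polynomial time, a generator that can be coupled coordinate by coordinate with any model of bounded treewidth. No knowledge of the graph and no decay of correlations is needed. The same holds for phylogenies under a fixed reversible substitution model, and it fails on grids.

Three questions remain. First, for trees over a fixed alphabet, our bounds leave the power of $\ln n$ between one and three. Theorem 6.2 shows that improving the upper bound requires more than a uniform error bound on the small marginals. Second, our output uses auxiliary variables, and we do not know an efficient proper learner beyond the zero-field binary case. Third, Theorem 5.1 relies on a common, known substitution model. It would be interesting to handle latent trees of unknown topology with an arbitrary, possibly singular, transition matrix on each edge.
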